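# Optimal Local Solvers for Positive Definite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph-induced positive definite matrix $Q$ and a sparse vector $b$, Zhou et al. [1] asked whether solvers for $Qx=b$ can be localized, and whether acceleration survives localization. Recent answers cover PageRank with a nonnegative source and rely on its sign pattern. This paper determines the local complexity of the general problem. Let $K$ be the smallest support volume of a vector that meets half the residual tolerance. In degree-normalized units, let $\mu$ be the least eigenvalue of $Q$ and $\eta$ the shift that makes $Q$ diagonally dominant. We give a deterministic solver that reads $\tilde O((1+\eta/\mu)K)$ matrix entries and, after reading $b$, runs in time almost linear in that number. We prove a matching lower bound for all randomized solvers. Hence every diagonally dominant system, with arbitrary signs, can be solved in time almost linear in the volume of its sparsest approximate solution. For general positive definite systems the overhead is linear in the condition number $\kappa$, so local acceleration is impossible. For error in the energy norm, the optimal overhead is $\tilde\Theta(\sqrt\kappa+\eta/\mu)$.

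## 1 Introduction

A local solver approximates the solution of a linear system while reading a small part of the matrix. The standard example is Personalized PageRank (PPR). For a graph with adjacency matrix $A$, degree matrix $D$, source $s$ and damping factor $\alpha$, the PPR vector is $\pi=Dx$, where
$$\Big(\tfrac{1+\alpha}{2}D-\tfrac{1-\alpha}{2}A\Big)x=\alpha e_s. \tag{1}$$
The push method of Andersen, Chung and Lang [2] reaches degree-normalized error $\epsilon$ in time $O(1/(\alpha\epsilon))$. Following the $\ell_1$-regularized formulation in [3], Fountoulakis and Yang [4] asked for $\tilde O(1/(\sqrt\alpha\epsilon))$. Cui, Wei and Yang [5] and Zhou [6] attained this bound in 2026. Li, Xu, Yang and Zhou [7] then obtained $\epsilon^{-1-o(1)}$, assuming idealized linear solves.

These results use the signs in (1): the off-diagonal entries are nonpositive and the source is nonnegative. Zhou et al. [1] identified the reliance on monotonicity as a barrier. In their Section 5 they posed the localization question for
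$$Qx=b,\qquad Q\text{ graph-induced and positive definite},\quad b\text{ sparse}. \tag{2}$$
Here residuals can cancel, and their total mass can grow. The problem is to decide which systems (2) admit a fast local solver, and how fast it can be.

**Our contributions.** We compare a solver with the sparsest answer to the same instance. The table gives the optimal ratio between the number of entries read and the volume of that answer, up to logarithmic factors. Each entry is both an upper and a lower bound.

| Class of matrices | Residual tolerance | Energy-norm error |
|---|---|---|
| Diagonally dominant ($\eta=0$) | $1$ | $\sqrt\kappa$ |
| Dominance defect $\eta$ | $1+\eta/\mu$ | $\sqrt\kappa+\eta/\mu$ |
| All positive definite ($\eta=1$) | $\kappa$ | $\kappa$ |

- One deterministic method, LocProx, attains all the upper bounds, in time almost linear in what it reads (Theorems 3.6 and 3.8). It assumes nothing about the signs of $Q$ or $b$.
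- For diagonally dominant systems, LocProx is almost optimal on every instance. It competes with any process that reaches half its tolerance, even one that is told the solution (Corollary 3.7).
- The lower bounds hold for all randomized algorithms on bounded-degree graphs (Theorems 4.1 and 4.2). In particular, no localization of the Chebyshev, Heavy-Ball or conjugate gradient method has overhead $\sqrt\kappa$ on (2).

**Paper structure.** Sec. 2 fixes the model. Sec. 3 presents the solver and Sec. 4 the lower bounds. Secs. 5 and 6 discuss open problems and limitations. Proofs are in Appendices A–C, and related work is in Appendix D.

## 2 Notations and Preliminaries

**Notations.** Let $Q$ be symmetric with index set $V$. Each node $v$ has a degree $d_v\ge1$, at least the number of off-diagonal nonzeros in row $v$. Put $D=\operatorname{diag}(d)$, $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and
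$$|x|_d=\sum_v d_v|x_v|,\qquad \|r\|_*=\max_v\frac{|r_v|}{d_v},\qquad \|x\|_Q^2=x^\top Qx .$$
Vector inequalities and the positive part $(\cdot)_+$ are entrywise. A symmetric matrix $H$ is *diagonally dominant* (SDD) if $H_{vv}\ge\sum_{u\ne v}|H_{uv}|$ for all $v$.

For $0<\mu\le1$ and $0\le\eta\le1$, we call (2) a **$(\mu,\eta)$-system** if
$$\sum_u|Q_{uv}|\le d_v\ \text{ for all }v,\qquad Q\succeq\mu D,\qquad Q+\eta D\text{ is SDD}.$$
The first condition is a normalization, after which $\eta=1$ is always valid. Write
$$x^*=Q^{-1}b,\qquad \kappa=1/\mu,\qquad \chi=1+\eta/\mu .$$
On bounded-degree graphs, the best $\kappa$ is the usual condition number up to a constant factor. Equation (1) is an $(\alpha,0)$-system.

A solver is given $\mu$, $\eta$ and the list of nonzeros of $b$. It can obtain any $d_v$ at unit cost and *read* any row $v$ at cost $d_v$. Arithmetic has unit cost. We fix an arbitrary constant $\gamma\in(0,1)$, and "almost linear" means exponent $1+\gamma$. The notation $\tilde O$ hides factors polylogarithmic in $\kappa$, in the volume bound, and in the ratio of $\|b\|_1$ to the tolerance. These factors depend on $\gamma$ but not on $|V|$.

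### 2.1 Revisiting the local runtime bound

We use the stop condition $\|b-Qx\|_*\le\delta$. For (1) with $\delta=\alpha\epsilon$, this is the condition used in [1]. Define
$$K(\delta)=\min\{\operatorname{vol}(\operatorname{supp}z):\ \|b-Qz\|_*\le\delta\}.$$
A locally evolving set process [1] starts at $0$, updates active sets $S_0,S_1,\dots$, and has runtime $\mathcal T=\sum_t\operatorname{vol}(S_t)$. If it reaches tolerance $\delta$, then $\mathcal T\ge K(\delta)$.

Splitting $b$ into its positive and negative parts cannot match this benchmark. For example, $b=Qe_v$ has $K(\delta)\le d_v$ for every $\delta$. For the matrix in (1), its positive part alone is a full PPR instance.

### 2.2 Problem reformulation

For $\lambda>0$, let
$$f(x)=\tfrac12x^\top Qx-b^\top x,\qquad F_\lambda(x)=f(x)+\lambda|x|_d,\qquad r(x)=b-Qx .$$
Let $I_v(x)=\{\lambda d_v\operatorname{sgn}x_v\}$ if $x_v\neq0$, and $I_v(x)=[-\lambda d_v,\lambda d_v]$ otherwise. The *violation* at $v$ is
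$$\nu_v(x)=\operatorname{dist}\big(r_v(x),I_v(x)\big).$$
It vanishes at the minimizer of $F_\lambda$, and convexity gives
$$F_\lambda(x)-F_\lambda(x')\le\sum_v\nu_v(x)\,|x_v-x'_v|. \tag{3}$$
We call $x$ **$\lambda$-stationary** if $\nu(x)\le\lambda d/5$. In that case $\|r(x)\|_*\le6\lambda/5$.

We also use the discrete Kato inequality. Suppose $H$ is SDD, $\|\sigma\|_\infty\le1$, and $\sigma_v=\operatorname{sgn}u_v$ on $\operatorname{supp}u$. Then
$$\sigma^\top Hu\ \ge\ \sum_v|u_v|\Big(H_{vv}-\sum_{w\ne v}|H_{wv}|\Big)\ \ge\ 0. \tag{4}$$

## 3 Local Methods without Monotonicity

### 3.1 Stationary points are sparse

The next definition covers both error measures. A witness is used only in the analysis.

**Definition 3.1.** Let $\lambda_*>0$ and $k\ge1$. A *witness* is a vector $z$ with a set $Z\supseteq\operatorname{supp}z$ such that $\operatorname{vol}(Z)\le k$ and $r(z)=s'+s''$, where
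$$\|s'\|_*\le\tfrac35\lambda_*,\qquad \operatorname{supp}s''\subseteq Z,\qquad \|s''\|_{Q^{-1}}\le2\lambda_*\sqrt{k/\mu}.$$
Its *cost* is $M=\chi k+\|s''\|_1/\lambda_*$.

**Lemma 3.2 (Volume of stationary points).** *Given a witness, let $x$ be $\lambda$-stationary with $\lambda\ge\lambda_*$, and put $\lambda'=\max\{\lambda/2,\lambda_*\}$. Then $|x-z|_d\le24\lambda k/\mu$. Moreover, the set $\{v:|r_v(x)|\ge\frac45\lambda'd_v\}$ contains $\operatorname{supp}x$ and has volume $O(M)$.*

It therefore suffices to pass from a $2\lambda$-stationary point to a $\lambda$-stationary point with work about $M$.

### 3.2 Locating the active set

Put $\beta=\eta+\mu$ and $H=Q+\beta D$. Form $\bar H$ from $H$ by replacing each off-diagonal entry $H_{uv}$ with $-|H_{uv}|$. Then $\bar H\mathbf 1\ge\mu d$, which gives a maximum principle:
$$\text{if $u$ attains a positive maximum at $v$, then }(\bar Hu)_v>0. \tag{5}$$

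**Lemma 3.3 (Spreading).** *Let $g\ge0$, $c>0$ and $N\ge\max\{1,\|g\|_1/c\}$. A deterministic procedure $\mathrm{Spread}(g,c)$ returns $y\ge0$ with $g-\bar Hy\le cd$ in time $\tilde O(\operatorname{nnz}(g)+N^{1+\gamma})$. The rows it reads and the support of $y$ have volume $\tilde O(N)$.*

This is a weighted form of the push primitive of [7], and its proof uses their doubling argument. Since $\bar H$ ignores cancellation, we use Spread only to find a set that contains the next signed step.

### 3.3 Local proximal method

Let $h$ be an integer of logarithmic size, specified in Appendix B.3. For the current $\lambda$, define thresholds and their *excesses*
$$a=\frac{\lambda}{10(h+1)},\qquad \tau_j=\frac{\lambda}{10}+ja,\qquad X_j(x)=\sum_v\big(\nu_v(x)-\tau_jd_v\big)_+\qquad(0\le j\le h).$$
If $X_h(x)\le a$, then $\nu(x)\le(\tau_h+a)d$, so $x$ is $\lambda$-stationary. A step at level $j$ minimizes
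$$P_j(\Delta)=\tfrac12\Delta^\top H\Delta-r(x)^\top\Delta+\lambda|x+\Delta|_d+\tau_j|\Delta|_d .$$

> **LocProx$(\lambda_*)$.** Set $x\leftarrow0$. Let $\lambda$ be the least number $2^i\lambda_*$, $i\ge0$, that is at least $\|b\|_*$.
>
> While $\lambda>\lambda_*$, run a *phase*: halve $\lambda$, then repeat the following while $X_h(x)>a$.
>
> 1. Choose $j\in\{1,\dots,h\}$ with $X_j(x)\ge X_{j-1}(x)/2$.
> 2. Set $g\leftarrow(\nu(x)-(\tau_j-a/2)d)_+$ and $S\leftarrow\operatorname{supp}\mathrm{Spread}(g,a/2)$.
> 3. Set $x\leftarrow x+\arg\min\{P_j(\Delta):\operatorname{supp}\Delta\subseteq S\}$.
>
> Return $x$.

Line 3 is solved to finite accuracy, as described in Appendix B.3.

**Lemma 3.4 (One step).** *Let $\Delta$ minimize $P_j$ over all of $\mathbb R^V$, and let $x^+=x+\Delta$. Then*

*(a) $F_\lambda(x^+)\le F_\lambda(x)-\tau_j|\Delta|_d$;*

*(b) $X_j(x^+)\le\beta|\Delta|_d$, and $X_i(x^+)\le X_i(x)+\beta|\Delta|_d$ for every $i$;*

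*(c) $\operatorname{supp}\Delta\subseteq S$.*

A step thus clears the excess at level $j$, and line 1 makes its cost proportional to the amount cleared. The lack of dominance creates new excess $\beta|\Delta|_d$, which the decrease in $F_\lambda$ pays for. The analysis tracks both effects with the potential
$$\Psi(x)=\sum_{i=0}^hX_i(x)+\frac{(h+1)\beta}{\tau_0}\big(F_\lambda(x)-\min F_\lambda\big). \tag{6}$$

**Theorem 3.5 (Runtime bound of LocProx).** *If a witness of cost $M$ exists, LocProx returns a $\lambda_*$-stationary point with support volume $O(M)$. It reads volume $\tilde O(M)$ and runs in time $\tilde O(\operatorname{nnz}(b)+M^{1+\gamma})$.*

### 3.4 Main results

**Theorem 3.6 (Residual tolerance).** *Given a $(\mu,\eta)$-system and $\delta>0$, let $M=(1+\eta/\mu)K(\delta/2)$. Without knowing $K$, LocProx deterministically finds $x$ with*
$$\|b-Qx\|_*\le\delta,\qquad \operatorname{vol}(\operatorname{supp}x)=O(M).$$
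*It reads volume $\tilde O(M)$ and runs in time $\tilde O(\operatorname{nnz}(b)+M^{1+\gamma})$.*

**Corollary 3.7 (Instance optimality).** *Let $Q$ be SDD and $b$ arbitrary. LocProx reaches tolerance $\delta$ in time $\tilde O(\operatorname{nnz}(b)+k^{1+\gamma})$, where $k$ is the smallest of*

1. *the volume of $\operatorname{supp}x^*$;*
2. *the runtime of any locally evolving set process that reaches tolerance $\delta/2$ on this instance;*
3. *the quantity $2\|b\|_1/\delta$.*

By the first bound, an SDD system with a sparse solution can be solved with only polylogarithmic dependence on accuracy and conditioning. The second covers APPR, LocSOR, LocCH and LocHB from [1], under any queue discipline. For PPR, the third is $2/\epsilon$, in line with [7].

**Theorem 3.8 (Energy norm).** *Suppose we are given a $(\mu,\eta)$-system and numbers $k\ge1$, $E>0$ such that some $z$ satisfies*
$$\|z-x^*\|_Q\le E,\qquad \operatorname{vol}\big(\operatorname{supp}z\cup\operatorname{supp}r(z)\big)\le k. \tag{7}$$
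*Let $M=(\sqrt\kappa+\chi)k$. LocProx finds $x$ with $\|x-x^*\|_Q\le\frac65E$. It reads volume $\tilde O(M)$ and runs in time $\tilde O(\operatorname{nnz}(b)+M^{1+\gamma})$.*

On bounded-degree graphs, the volume in (7) is $O(\operatorname{nnz}(z)+\operatorname{nnz}(b))$.

## 4 Limits of Local Acceleration

The following bounds count only rows read. They allow randomization, unlimited computation, and advance knowledge of the sparsity pattern.

**Theorem 4.1 (The factor $\chi$ is necessary).** *Let $768\mu\le\eta\le1$ and $k\ge16\log_2\chi$. There is a distribution on $(\mu,\eta)$-systems with $d\equiv8$, $\operatorname{nnz}(b)\le k$ and $\operatorname{vol}(\operatorname{supp}x^*)\le k$ such that the following holds. Any algorithm that achieves $\|x-x^*\|_\infty<1/2$ with probability $2/3$ reads*
$$\Omega\big(\chi k/\log^2\chi\big)$$
*rows in expectation. On these systems, that accuracy follows from $\|b-Qx\|_*\le\mu^{3/2}$, and also from $\|x-x^*\|_Q\le\sqrt\mu$.*

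Theorem 3.6 is therefore tight. When $\eta<768\mu$, its overhead is already polylogarithmic. For $\eta=1$ we obtain $\tilde\Omega(\kappa k)$, although global Chebyshev iteration needs only $\tilde O(\sqrt\kappa)$ passes. Up to logarithms, **overhead $\sqrt\kappa$ is achievable exactly when $\eta\lesssim\sqrt\mu$.**

The hard instance is built from the edge Laplacian of a binary tree with one hidden sink. The solution is the flow along the path to the sink, and a single diagonal entry reveals which leaf it is.

**Theorem 4.2 (The factor $\sqrt\kappa$ is necessary).** *Let $\kappa\ge2^{25}$ and $k\ge\sqrt\kappa$. There are $E>0$ and a distribution on $(\mu,0)$-systems with $d\equiv8$ and $\operatorname{nnz}(b)\le k$, all satisfying (7), such that the following holds. Any algorithm that achieves $\|x-x^*\|_Q\le2E$ with probability $2/3$ reads $\Omega(k\sqrt{\kappa/\log\kappa})$ rows in expectation.*

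Together, the two theorems match Theorem 3.8 for $k\ge\sqrt\kappa$.

## 5 Generalization and Open Problems

All the graph-induced systems tabulated in [1] are SDD after a degree scaling, so Corollary 3.7 applies to them. It also covers weighted and signed graphs, and signed sources such as $e_s-e_t$. Edge Laplacians, which underlie higher-order PageRank [22], can have constant defect, and the proof of Theorem 4.1 shows that they can be hard. Two questions remain.

1. Can the runtime in Theorem 3.6 be reduced to $\tilde O(\operatorname{nnz}(b)+M)$?
2. Does Theorem 4.1 hold for matrices with nonpositive off-diagonal entries? Our construction uses both signs.

## 6 Limitations and Conclusion

LocProx is compared with solutions of half its tolerance. It calls an almost-linear minimum-cost flow algorithm, so we make no claim about practical speed. We also do not decide the trajectory-dependent bound that [1] proposes for LocCH and LocHB on PPR.

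For general positive definite systems, the cost of local solving is governed by the ratio $\eta/\mu$ of dominance defect to least eigenvalue. Diagonal dominance suffices for almost optimal local solving, without any monotonicity, while positive definiteness alone permits no acceleration.

## References

[1] B. Zhou, Y. Sun, R. Babanezhad Harikandeh, X. Guo, D. Yang, Y. Xiao. Iterative methods via locally evolving set process. NeurIPS, 2024.

[2] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[3] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M. Mahoney. Variational perspective on local graph clustering. Math. Program., 2019.

[4] K. Fountoulakis, S. Yang. Open problem: Running time complexity of accelerated $\ell_1$-regularized PageRank. COLT, 2022.

[5] G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.

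[6] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.

[7] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959.

[8] D. Martínez-Rubio, E. Wirth, S. Pokutta. Accelerated and sparse algorithms for approximate personalized PageRank and beyond. COLT, 2023.

[9] Huang et al. Accelerated evolving set processes for local PageRank computation. arXiv:2510.08010.

[10] K. Fountoulakis, D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138.

[11] J. van den Brand, L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS, 2023.

[12] L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.

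[13] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist., 2009.

[14] L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim., 2013.

[15] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

[16] A. Cohen, W. Dahmen, R. DeVore. Adaptive wavelet methods for elliptic operator equations: Convergence rates. Math. Comp., 2001.

[17] A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. ITCS, 2019.

[18] T. C. Kwok, Z. Wei, M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891.

[19] D. Cai, X. Chen, P. Peng. Effective resistances in non-expander graphs. ESA, 2023.

[20] D. Orsucci, V. Dunjko. On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number. Quantum, 2021.

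[21] K. Gremban. Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems. PhD thesis, CMU, 1996.

[22] M. Schaub, A. Benson, P. Horn, G. Lippner, A. Jadbabaie. Random walks on simplicial complexes and the normalized Hodge 1-Laplacian. SIAM Review, 2020.

## A The Spreading Procedure and Proof of Lemma 3.3

### A.1 Solving on a known set

We use one external algorithm [11]. On a graph with $m$ arcs, integer capacities at most $U$ and integer costs at most $C$ in absolute value, an optimal integral flow can be found deterministically in time $m^{1+o(1)}\log U\log C$. The following consequence is in the spirit of the convex flow results of [12]. We prove it to make the dependence on precision explicit.

**Lemma A.1.** *Let $W\ge2$. Let $G$ be symmetric with $m$ nonzeros, each at most $W$ in absolute value, and suppose $\omega_v:=G_{vv}-\sum_{u\ne v}|G_{uv}|\ge1/W$. Let each $\varphi_v:\mathbb R\to\mathbb R$ be convex and piecewise linear, with at most three pieces and with slopes and breakpoints in $[-W,W]$. The minimizer of $\frac12y^\top Gy+\sum_v\varphi_v(y_v)$ can be computed to $\ell_\infty$ error $1/W$ in deterministic time $m^{1+o(1)}\operatorname{polylog}W$.*

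*Proof.* We have $y^\top Gy=\sum_{u<v}|G_{uv}|(y_u+\operatorname{sgn}(G_{uv})y_v)^2+\sum_v\omega_vy_v^2$.

First remove the signs with the double cover [21]. Make two copies $v',v''$ of each node. A negative entry gives edges $u'v',u''v''$, and a positive entry gives edges $u'v'',u''v'$. Keep the $\omega_v$ term on both copies, and use the penalties $\varphi_v(y'_v)+\varphi_v(-y''_v)$. The new objective is strictly convex and invariant under $(y',y'')\mapsto(-y'',-y')$. Its minimizer is therefore $(y,-y)$, with $y$ the desired vector. So assume $G_{uv}\le0$ for $u\neq v$.

Below, "small" means $(mW)^{-C}$ for a suitably large constant $C$. The objective is $1/W$-strongly convex and its minimizer has norm $\operatorname{poly}(mW)$. We may therefore delete edge terms of small weight.

Add a ground node. The Fenchel dual is a minimum-cost circulation problem with signed flows $\phi$. Each edge has cost $\phi^2/(2|G_{uv}|)$. Each $v$ has two parallel arcs to the ground, with costs $\phi^2/(2\omega_v)$ and $\varphi_v^*(\phi)$. At the optimum, the first carries $\omega_vy_v$. By strong convexity on these arcs, any circulation with a small optimality gap determines $y$ accurately. We may cap all flows at $\operatorname{poly}(mW)$, well above their optimal values. All costs are then $\operatorname{poly}(mW)$-Lipschitz on their domains.

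Let $\phi^0$ be the feasible circulation that sends a slope of $\varphi_v$ around each parallel pair, and fix a small $\zeta$. By flow integrality, the optimum can be rounded to a circulation on the grid $\phi^0+\zeta\mathbb Z^{\rm arcs}$, changing each arc by less than $\zeta$. If this leaves the domain of $\varphi_v^*$, one grid step around the parallel pair repairs it. So the best grid circulation $\phi^\circ$ has a small gap.

Given a feasible grid circulation $\phi$, let $c_e(t)$ be the change in the cost of arc $e$ when its flow changes by $t$. Let $\hat c_e$ interpolate $c_e$ linearly at the feasible points among $0,\pm\zeta,\pm2\zeta,\pm4\zeta,\dots$. By convexity, $\hat c_e\ge c_e$, and $\hat c_e(t/2)\le c_e(t)/2$ for each feasible $t\in\zeta\mathbb Z$.

Minimizing $\sum_e\hat c_e$ is a linear circulation problem with $O(m\log(mW))$ arcs and capacities in $\zeta\mathbb Z$. Comparison with $(\phi^\circ-\phi)/2$ shows that its optimum halves the gap to $\phi^\circ$, up to a small error from rounding the slopes. Hence $O(\log(mW))$ calls to [11] suffice. ∎

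### A.2 Proof of Lemma 3.3

Let $q=\lceil2/\gamma\rceil$ and $p=\max\{2,\lceil N^{1/q}\rceil\}$, so $N\le p^q=O(N)$. For $i\le q$ we construct $\mathrm{Spread}_i$ for inputs with $\|g\|_1\le cp^i$. For $i=0$, return $y=0$.

For $i\ge1$, redefine $N=p^i$, put $N'=N/p$, and rescale so that $c=3$. Delete the entries with $g_v\le d_v$. Now $\|g\|_1\le3N$ and $\operatorname{vol}(\operatorname{supp}g)\le3N$, and it suffices to reach $g-\bar Hy\le2d$.

**Restricted solutions.** For $U\subseteq V$, define
$$x^U=\arg\min_{\operatorname{supp}x\subseteq U}\ \tfrac12x^\top\bar Hx-g^\top x+|x|_d,\qquad r^U=g-\bar Hx^U,\qquad \Gamma(U)=\|(r^U-d)_+\|_1 .$$
Taking absolute values does not increase the objective, so $x^U\ge0$. Optimality gives $r^U\le d$ on $U$ and $r^U=d$ on $\operatorname{supp}x^U$. Off that support, $r^U\ge0$ by the signs of $\bar H$. Summing the entries,
$$\|r^U\|_1=\|g\|_1-(\bar H\mathbf 1)^\top x^U\le3N-\mu|x^U|_d. \tag{8}$$

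Let $U\subseteq U'$. If $x^U-x^{U'}$ had a positive maximum at $v$, then $r^{U'}_v\le d_v=r^U_v$, contradicting (5). So $x^U\le x^{U'}$. It follows that $\min(r^U,d)\le\min(r^{U'},d)$, because $r^{U'}=d$ on $\operatorname{supp}x^{U'}$ and $r^{U'}\ge r^U$ elsewhere. With the identity in (8), this gives $\Gamma(U')\le\Gamma(U)$. It also shows that every $v$ with $r^U_v\ge d_v/2$ for some $U$ lies in
$$S^*=\{v:r^V_v\ge d_v/2\},\qquad \operatorname{vol}(S^*)\le6N .$$

**The procedure.** Start with $U=\emptyset$ and repeat the following round.

1. By Lemma A.1, compute $\hat x\ge x^U$ supported in $U$ such that $\hat r=g-\bar H\hat x$ satisfies $\|\hat r-r^U\|_1\le1/4$.
2. Set $\rho=(\hat r-d)_+$, $\theta=\max\{1,\|\rho\|_1/N'\}$ and $w=\mathrm{Spread}_{i-1}(\rho,\theta)$.
3. If $\theta=1$, return $\hat x+w$. Otherwise replace $U$ by $U'=U\cup\operatorname{supp}\rho\cup\operatorname{supp}w$.

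In every round, $y=\hat x+w$ satisfies
$$g-\bar Hy=\min(\hat r,d)+\rho-\bar Hw\le2\theta d .$$
So the output is correct.

**Number of rounds.** In a non-final round, $\|\rho\|_1>N'\ge1$. Hence $\Gamma(U)\ge\frac34N'$ and $\theta\le\frac43\Gamma(U)/N'$. Put
$$u=x^{U'}-2y,\qquad A=\{v:u_v>1\},\qquad B=\{v:r^{U'}_v>d_v\}.$$
Then
$$\bar Hu=2(g-\bar Hy)-g-r^{U'}\le4\theta d-r^{U'}.$$
Since $B\cap U'=\emptyset$, we have $u=0$ on $B$. Sum $\bar Hu$ over $A\cup B$. Internal edges cancel, and the terms $(\bar H\mathbf 1)_vu_v$ are nonnegative. Edges leaving $A\cup B$ from $A$ contribute nonnegatively, and those leaving from $B$ contribute at least $-\operatorname{vol}(B)$. Therefore
$$\Gamma(U')\le\sum_{v\in A\cup B}r^{U'}_v\le5\theta\operatorname{vol}(A\cup B)\le\frac{7\operatorname{vol}(A\cup B)}{N'}\,\Gamma(U).$$
So either $\Gamma$ halves, which happens $O(\log p)$ times, or $\operatorname{vol}(A\cup B)\ge N'/14$.

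Both $A$ and $B$ lie in $S^*$. A node of $A$ doubles its value $1+x^U_v$, which by (8) happens $O(\log(N\kappa))$ times. A node of $B$ has $\hat r_v\ge r^{U'}_v>d_v$ in the next round, so it joins $U$ and never lies in $B$ again. Thus there are $O(p\log(N\kappa))$ rounds.

**Cost.** Let $R_i$ bound the volume read or output, and let $T_i$ bound the time after scanning $g$. Since $\operatorname{supp}\rho\subseteq S^*$,
$$R_i\le6p^i+\tilde O(p)R_{i-1},\qquad T_i\le\tilde O(p)\big(R_i^{1+o(1)}+T_{i-1}\big).$$
As $q$ is constant, $R_q=\tilde O(p^q)$ and $T_q=\tilde O(p^{q+1+o(1)})$. These are the claimed bounds. ∎

## B Analysis of LocProx

### B.1 Proof of Lemma 3.2

Let $u=x-z$ and $r=r(x)$, so $Qu=s'+s''-r$. On $Z$ we have $|s'_v-r_v|\le2\lambda d_v$. If $v\notin Z$ and $u_v\ne0$, then $u_v=x_v$, so $\operatorname{sgn}(u_v)r_v\ge\frac45\lambda d_v$. By Cauchy–Schwarz,
$$|u_Z|_d\le\sqrt{k/\mu}\,\|u\|_Q. \tag{9}$$
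Taking the inner product of $Qu$ with $u$ gives
$$\|u\|_Q^2+\tfrac\lambda5|u_{V\setminus Z}|_d\le2\lambda|u_Z|_d+\|s''\|_{Q^{-1}}\|u\|_Q\le4\lambda\sqrt{k/\mu}\,\|u\|_Q .$$
Hence $\|u\|_Q\le4\lambda\sqrt{k/\mu}$ and $|u_Z|_d\le4\lambda k/\mu$. Maximizing the quadratic in $\|u\|_Q$ gives $|u_{V\setminus Z}|_d\le20\lambda k/\mu$. This proves the first claim.

Let $A$ be the set in the lemma. Stationarity gives $\operatorname{supp}x\subseteq A$. Set $\sigma=\operatorname{sgn}u$ on $Z$, $\sigma=\operatorname{sgn}r$ on $A\setminus Z$, and $\sigma=0$ elsewhere. Then $\sigma=\operatorname{sgn}u$ on $\operatorname{supp}u$, so (4) for $Q+\eta D$ yields
$$-\eta|u|_d\le\sigma^\top Qu\le2\lambda k+\|s''\|_1-\tfrac{\lambda'}5\operatorname{vol}(A\setminus Z).$$
Since $\lambda'\ge\lambda/2$ and $\lambda'\ge\lambda_*$, we get $\operatorname{vol}(A\setminus Z)\le240M$. ∎

### B.2 Proof of Lemma 3.4

Write $r=r(x)$, $\nu=\nu(x)$, $\tau=\tau_j$ and $T=\operatorname{supp}\Delta$.

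(a) Since $Q\preceq H$,
$$F_\lambda(x^+)-F_\lambda(x)\le P_j(\Delta)-P_j(0)-\tau|\Delta|_d\le-\tau|\Delta|_d .$$

(b) Put $r^\circ=r-H\Delta$ and $\nu^\circ_v=\operatorname{dist}(r^\circ_v,I_v(x^+))$. Optimality gives $\nu^\circ\le\tau d$. As $r(x^+)=r^\circ+\beta D\Delta$,
$$X_i(x^+)\le\sum_v(\nu^\circ_v-\tau_id_v)_++\beta|\Delta|_d .$$
The sum vanishes for $i\ge j$. It remains to bound it by $X_i(x)$ for $i<j$.

Let $\xi_v$ be the point of $I_v(x)$ nearest to $r_v$. For $v\in T$, put $\sigma_v=\operatorname{sgn}\Delta_v$. Optimality gives $r^\circ_v=\xi^+_v+\tau d_v\sigma_v$ for some $\xi_v^+\in I_v(x^+)$. Subgradients of the absolute value are nondecreasing, so $\sigma_v(\xi^+_v-\xi_v)\ge0$. Thus
$$\sigma_v(r^\circ_v-\xi_v)\ge\tau d_v\qquad(v\in T). \tag{10}$$
Let $A=T\cup\{v:\nu^\circ_v>\tau_id_v\}$. Put $\sigma_v=\operatorname{sgn}(r^\circ_v-\xi_v)$ on $A\setminus T$, and $\sigma=0$ off $A$. For every $v\in A$,
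$$(\nu^\circ_v-\tau_id_v)_+\le\sigma_v(r^\circ_v-\xi_v)-\tau_id_v .$$
On $T$ this follows from (10), and on $A\setminus T$ from $\xi_v\in I_v(x)=I_v(x^+)$. Sum over $A$ and use $\sigma^\top H\Delta\ge0$ from (4):
$$\sum_v(\nu^\circ_v-\tau_id_v)_+\le\sum_{v\in A}\big(\sigma_v(r_v-\xi_v)-\tau_id_v\big)\le X_i(x).$$

(c) Let $y=\mathrm{Spread}(g,a/2)$. For $v\in T$, inequality (10) gives
$$(\bar H|\Delta|)_v\le\sigma_v(H\Delta)_v\le\nu_v-\tau d_v\le g_v-\tfrac a2d_v\le(\bar Hy)_v .$$
A positive maximum of $|\Delta|-y$ would lie in $T$ and contradict (5). So $|\Delta|\le y$. ∎

### B.3 Proof of Theorem 3.5

The point $x=0$ is stationary for the initial $\lambda$, and there are $O(\log(2+\|b\|_1/\lambda_*))$ phases. Consider a phase that starts at a $2\lambda$-stationary point $x$, with $\lambda\ge\lambda_*$.

**Initial potential.** Apply Lemma 3.2 with parameter $2\lambda$. The violation for the new parameter $\lambda$ vanishes outside a set of volume $O(M)$, and is at most $4\lambda d_v$ everywhere. So $X_i(x)=O(\lambda M)$ for all $i$.

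The minimizer $x_\lambda$ of $F_\lambda$ is $\lambda$-stationary, so the same lemma gives $|x-x_\lambda|_d\le72\lambda k/\mu$. By (3), $F_\lambda(x)-\min F_\lambda=O(\lambda^2k/\mu)$. Since $\beta/\mu=\chi$, the initial value of (6) satisfies
$$\Psi_0\le C(h+1)\lambda M$$
for an absolute constant $C$. Choose $h\ge1$ with $2^h\ge10C(h+1)^2M$, so that $\Psi_0\le2^ha$. An upper bound on $M$ suffices for this choice, and only its logarithm enters the runtime.

**Progress.** Suppose $\Psi(x)\le\Psi_0$ and $X_h(x)>a$. The index in line 1 exists, since otherwise $X_h<2^{-h}X_0\le a$. By Lemma 3.4(c), an exact execution of line 3 gives $x^+$. Parts (a) and (b) then give
$$\Psi(x^+)\le\Psi(x)-X_j(x),\qquad X_j(x)\ge X_h(x)>a .$$

**Finite accuracy.** Apply Lemma A.1 to $H_{SS}$ to approximate $x^+$ on $S$ within $\zeta$. Set to zero every computed entry of magnitude at most $\zeta$, keep the entries outside $S$, and call the result $\hat x$. Then $\|\hat x-x^+\|_\infty\le2\zeta$. Each nonzero $\hat x_v$ has the sign of $x^+_v$, so $I_v(\hat x)\supseteq I_v(x^+)$. Using (3) for the second bound,
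$$X_i(\hat x)\le X_i(x^+)+2\zeta\operatorname{vol}(S),\qquad F_\lambda(\hat x)\le F_\lambda(x^+)+2\zeta\big(X_0(\hat x)+\lambda\operatorname{vol}(S)\big).$$
We have $X_0(x^+)\le\Psi_0\le2^ha$. So a choice $\zeta=\lambda/\operatorname{poly}(2^h,\operatorname{vol}(S))$ ensures $\Psi(\hat x)\le\Psi(x^+)+a/2$. Taking $\hat x$ as the next iterate gives
$$\Psi(\hat x)\le\Psi(x)-X_j(x)/2. \tag{11}$$
In particular, $\Psi\le\Psi_0$ throughout the phase. This bounds $\nu(x)$ and, by strong convexity, $x$. After division by $\lambda$, all data passed to Lemma A.1 are polynomial in $2^h$, $\kappa$ and $\|b\|_1/\lambda_*$.

**Cost.** Maintain $r$, the sums $X_i$, and a search tree of the nonzero ratios $\nu_v/d_v$. Initializing them costs $\tilde O(\operatorname{nnz}(b)+M)$ per phase.

For a step at level $j$, let $N=2X_{j-1}(x)/a$. Then $\|g\|_1\le X_{j-1}$. Each $v\in\operatorname{supp}g$ contributes at least $ad_v/2$ to $X_{j-1}$, so $\operatorname{nnz}(g)\le N$. By Lemmas 3.3 and A.1, the step reads volume $\tilde O(N)$ and takes time $\tilde O(N^{1+\gamma})$, including updates. Line 1 and (11) give
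$$\sum_{\rm steps}N\le\frac4a\sum_{\rm steps}X_j\le\frac{8\Psi_0}{a}=O(h^2M).$$
The phase therefore ends at a $\lambda$-stationary point within the stated bounds. Lemma 3.2 bounds the output volume. ∎

### B.4 Proofs of the main results

*Proof of Theorem 3.6.* Take $\lambda_*=5\delta/6$. If $K(\delta/2)=0$, the algorithm returns $0$ at once. Otherwise, a vector attaining $K(\delta/2)$ is a witness with $k=K(\delta/2)$ and $s''=0$. Theorem 3.5 applies, and the output has residual at most $6\lambda_*/5=\delta$.

To choose $h$ without knowing $K$, we use a crude bound. Exact minimization of $f$ along a coordinate with $|r_v|>\delta d_v/2$ lowers $f$ by $r_v^2/(2Q_{vv})\ge\delta^2d_v/8$. The total possible decrease from $x=0$ is at most $\|b\|_1^2/(2\mu)$. Hence $K(\delta/2)\le4\kappa\|b\|_1^2/\delta^2$. ∎

*Proof of Corollary 3.7.* Here $\chi=1$, and the first two quantities are at least $K(\delta/2)$. For the third, let $x$ minimize $F_{\delta/2}$, so $\|r(x)\|_*\le\delta/2$. Inequality (4) with $\sigma=\operatorname{sgn}x$ gives
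$$0\le\sigma^\top(b-r(x))\le\|b\|_1-\tfrac\delta2\operatorname{vol}(\operatorname{supp}x).\qquad∎$$

*Proof of Theorem 3.8.* Take $\lambda_*=\frac E2\sqrt{\mu/k}$, $s'=0$ and $s''=r(z)$, and let $Z$ be the set in (7). Then $\|s''\|_{Q^{-1}}=\|z-x^*\|_Q\le E$, so $z$ is a witness. Since $Q\preceq D$,
$$\|s''\|_1\le\sqrt k\,\|s''\|_{D^{-1}}\le\sqrt k\,E=2\lambda_*k\sqrt\kappa .$$
Its cost is thus at most $(\chi+2\sqrt\kappa)k$.

Let $x$ be the output and $u=x-z$. Off $Z$ we have $r_v(x)u_v\ge0$. By (9), $-r(x)^\top u\le\frac65\lambda_*|u_Z|_d\le\frac35E\|u\|_Q$. Therefore
$$\|x-x^*\|_Q^2-\|z-x^*\|_Q^2=-2r(x)^\top u-\|u\|_Q^2\le\tfrac9{25}E^2,$$
and $\|x-x^*\|_Q\le\frac65E$. ∎

## C Proofs of the Lower Bounds

Both constructions use the complete binary tree of depth $\ell$, with $R=2^\ell$ leaves and root $o$.

### C.1 Proof of Theorem 4.1

Let $\ell$ be the largest integer with $\ell2^\ell\le\eta/(96\mu)$. Then $2\le\ell\le\log_2\chi$ and $R=\Omega(\chi/\log\chi)$.

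**One block.** Orient the edges away from the root. For a leaf $w$, let $B_w$ be the node–edge incidence matrix, with $+1$ at tails and $-1$ at heads, and with row $w$ deleted. This matrix is square. Put $G_w=B_w^\top B_w$.

Each row of $G_w$ has at most four off-diagonal nonzeros, all $\pm1$ and independent of $w$. The diagonal entries equal $2$, except for a $1$ at the edge into $w$.

The matrix $B_wB_w^\top$ is the tree Laplacian grounded at $w$. For a node vector $y$ with $y_w=0$, Cauchy–Schwarz along the path to $w$ gives $y_v^2\le2\ell\|B_w^\top y\|_2^2$. Summing over the fewer than $2R$ nodes shows that $\lambda_{\min}(G_w)\ge1/(4R\ell)$.

Let $p_w$ indicate the edges on the path from $o$ to $w$. Then $B_wp_w=e_o$, so $G_wp_w=b_0$, where $b_0$ indicates the two edges at the root. Consider the system
$$\begin{pmatrix}\eta G_w+I&-I\\-I&I\end{pmatrix}\begin{pmatrix}x'\\x''\end{pmatrix}=\begin{pmatrix}\eta b_0\\0\end{pmatrix}.$$
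Its solution is $(p_w,p_w)$, which has volume $16\ell$ when $d\equiv8$. Absolute row sums are at most $8$, and each row fails diagonal dominance by at most $2\eta$. The quadratic form is
$$\eta\,x'^\top G_wx'+\|x'-x''\|_2^2\ \ge\ \frac{\eta}{12R\ell}\big(\|x'\|_2^2+\|x''\|_2^2\big)\ \ge\ 8\mu\big(\|x'\|_2^2+\|x''\|_2^2\big).$$
So this is a $(\mu,\eta)$-system.

**Many blocks.** Take the direct sum of $J=\lfloor k/(16\ell)\rfloor\ge1$ blocks with independent uniform leaves $w$. An output with $\|x-x^*\|_\infty<1/2$ identifies every hidden leaf by rounding.

Fix one block, the algorithm's coins, and the other blocks. Follow the execution in which no row read in this block shows the exceptional diagonal entry. Stop it before it exceeds $R/4$ reads in the block. This execution tests at most $R/4$ leaves and names at most one. If the true execution succeeds with at most $R/4$ reads in the block, then $w$ is one of these leaves. That has probability at most $1/4+1/R\le1/2$.

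So each block receives more than $R/4$ reads with probability at least $1/6$. The expected total is at least $JR/24=\Omega(\chi k/\log^2\chi)$.

**Other accuracy conditions.** A block has dimension less than $4R$, and $R\le1/(96\mu)$. If $\|b-Qx\|_*\le\mu^{3/2}$, its Euclidean error is at most $8\mu^{3/2}\sqrt{4R}/(8\mu)<1/2$. If $\|x-x^*\|_Q\le\sqrt\mu$, the Euclidean error is at most $1/\sqrt8$. ∎

### C.2 Proof of Theorem 4.2

Let $\ell$ be the largest integer with $R^2(\ell+1)\le2^{-14}\kappa$. Then $R\ge16$ and $R=\Theta(\sqrt{\kappa/\log\kappa})$.

**Construction.** Let $L$ be the tree Laplacian. A *sealed* tree has matrix $L+8\mu I$. A *leaky* tree has matrix $L+8\mu I+e_we_w^\top$ for a uniform leaf $w$. Both have right-hand side $e_o$ and are $(\mu,0)$-systems with $d\equiv8$.

For one tree, put $\mathcal E=e_o^\top Q^{-1}e_o$. This number equals $x^*_o$, $\|x^*\|_Q^2$, and $\max_y y_o^2/\|y\|_Q^2$. For a leaky tree, Cauchy–Schwarz along the path to the leak gives $\mathcal E\le\ell+1$. For a sealed tree, the test vector $\mathbf 1$ gives
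$$\mathcal E=:\mathcal E_s\ge\frac1{16R\mu}\ge640R(\ell+1).$$

A *group* consists of $R$ trees. One uniformly chosen tree is sealed, and the others leak independently. Take $J=\lfloor k/(24R)\rfloor\ge1$ independent groups. Let $z$ equal $x^*$ on sealed trees and $0$ elsewhere. Then $z$ and its residual are supported on the sealed trees and the roots, which have volume at most $24RJ\le k$. So (7) holds with $E^2=JR(\ell+1)$.

**An accurate output finds most sealed trees.** Suppose $\|x-x^*\|_Q\le2E$. In at least $9J/10$ groups, the squared error is at most $40R(\ell+1)\le\mathcal E_s/16$. In such a group, the sealed root has value at least $\frac34\mathcal E_s$. Every leaky root has value at most
$$\ell+1+\tfrac14\sqrt{(\ell+1)\mathcal E_s}<\tfrac12\mathcal E_s .$$
So the largest root value identifies the sealed tree. Averaged over the groups, this rule succeeds with probability at least $\frac23\cdot\frac9{10}=0.6$.

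**Finding a sealed tree is expensive.** Fix one group and put $t=R^2/20$. Generate the group by choosing a leak in all $R$ trees and then sealing a uniform tree $i$. Run the algorithm on the version in which all $R$ trees leak, and stop it before it exceeds $t$ reads in the group.

While fewer than $R/2$ leaves of a tree have been tested, a further read discovers its leak with conditional probability at most $2/R$. At most $2t/R$ trees receive $R/2$ reads. So the expected number of leaks discovered is at most $4t/R$.

This execution is independent of $i$. It agrees with the true execution up to the cutoff unless it discovers the leak of tree $i$. The probability of identifying $i$ with at most $t$ reads is therefore at most $4t/R^2+1/R<0.3$.

On average over the groups, more than $t$ reads are made with probability at least $0.3$. The expected total is at least $0.3Jt=\Omega(kR)$. ∎

## D Related work

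**Local algorithms.** Accelerated local PPR was studied in [8, 9, 10] before the solutions in [5, 6]. The method of [8] extends to M-matrix quadratics on the nonnegative orthant, with an extra factor of the support size. Cui, Wei and Yang [5] combine active sets with SDD solves, and Li et al. [7] make that approach recursive. Appendix A.2 follows [7] in spreading the residual over a smaller volume and charging each round to nodes whose values double. Decreasing the $\ell_1$ penalty geometrically is a standard homotopy idea [14], used for PPR in [6]. To our knowledge, the comparison with $K(\delta)$ for signed systems, the parameter $\eta/\mu$, the potential (6), and the matching lower bounds are new.

**Sparse approximation.** The first half of Lemma 3.2 is the cone argument from the analysis of the Lasso [13]. Greedy methods compete with $k$-sparse vectors using $\tilde O(\kappa k)$ coordinates [15]. Theorem 4.1 shows that this many rows must be read in general, even when the solution is exactly sparse. Adaptive wavelet methods [16] also compare work with the best sparse approximation, with constants that depend on the conditioning.

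**Sublinear solvers and lower bounds.** The works [17, 18] estimate one coordinate or one linear functional of the solution, and [17] separates SDD from positive semidefinite matrices for that task. Hiding a small modification in a large graph is a familiar device, used for effective resistance in [19]. A failure of $\sqrt\kappa$ acceleration for positive definite systems is also known in a different model, quantum state preparation [20].
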